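# Evolution Strategies with Polynomial Resampling Are Minimax Optimal after Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under additive noise, evolution strategies with resampling are regarded as inherently slower than stochastic approximation. We prove that the loss comes only from recommending the last parent. Classical evolution strategies with a polynomial number of resamplings become minimax optimal when they recommend a weighted average of their parents. If the objective grows like $\|x-x^*\|^p$ and has an expansion up to order $p+s$, the distance to the optimum after $m$ evaluations is $O(m^{-(1+s)/(2(p+s))})$, and no algorithm does better. On strongly convex functions of any smoothness $\beta>2$, this gives the optimal simple regret $O(m^{-(\beta-1)/\beta})$. For $\beta=3$ it suffices to run the one-fifth rule with $n^2$ resamplings at iteration $n$ and take a plain average. We also determine the uniform slope of polynomial rules, which differs from the one conjectured by Astete-Morales, Liu and Teytaud, and show that these rules realize the optimal trade-off between good evaluated points and good recommendations.

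## 1 Introduction

This introduction sets out the problem, reviews the known algorithms by family, defines the two slopes by which we compare them, and summarizes the results. Throughout, $\mathcal N$ and $\mathcal N_j$ are standard Gaussian variables with distribution function $\Phi$. The constants $c,C>0$ may change from line to line, and $\asymp$ means equality up to constant factors.

**Noisy optimization.** An evaluation at $x\in\mathbb R^d$ returns $f(x)+\mathcal N$, with fresh noise at each call. Another noise level amounts to rescaling $f$. After $m$ evaluations the algorithm recommends a point $\hat x$, whose *simple regret* is $f(\hat x)-f(x^*)$, where $x^*$ is the minimizer.

**Local noisy optimization.** As in [1], the objective is unimodal, $f(x)-f(x^*)\asymp\|x-x^*\|^p$, and the noise persists at the optimum. The dimension is fixed, and we study the dependence on $m$.

**Classification of earlier algorithms.** Three families are relevant.

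- *Algorithms that estimate gradients.* On strongly convex functions of smoothness $\beta$, they reach simple regret $m^{-(\beta-1)/\beta}$, which is optimal [2, 3]. See [4] for the sharp dependence on dimension.
- *Algorithms designed for noisy comparisons.* The method of [5] has simple regret about $m^{-1/2}$. Cauwet and Teytaud [6] obtain $m^{-1}$ on exactly quadratic functions with Gaussian noise. They ask whether $m^{-2/3}$ is possible on smooth non-quadratic functions, and whether other noise laws can be treated.
- *Evolutionary algorithms.* A specially designed estimation of distribution algorithm reaches distance about $m^{-1/(2p)}$ [7]. For evolution strategies (ES), [1] proves some polynomial rate under exponential or step-size-dependent resampling, assuming noise-free convergence. On the sphere, ES without large mutations cannot beat simple regret $m^{-1/2}$ with their usual recommendation [8]. This led to the view that they have half the slope of gradient methods [9]. Population control has been reported to reach $m^{-1}$ on quadratic models [10], on the basis of experiments and approximate dynamics.

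**Log-log scale: uniform and recommendation slopes.** The *uniform slope* of [1] is the upper limit of $\log\|y_m-x^*\|/\log m$, where $y_m$ is the $m$-th evaluated point. The *recommendation slope* is defined in the same way from the root mean square error of the recommendation.

The main question left open in [1] is the analysis of the rule using $\lceil Kn^\zeta\rceil$ resamplings at iteration $n$. That paper conjectures the slope $-1/(2p)$, recommends $\zeta=2$ on experimental grounds, and notes that optimal rates for $p\ne2$ are unknown.

**Algorithms considered in this paper.** We study this rule for the $(1+1)$-ES with the one-fifth success rule, and for the self-adaptive $(\mu/\mu,\lambda)$-ES with a large fixed population. We assume neither noise-free convergence nor a step-size tied to the distance to the optimum. The recommendation is a weighted average of past parents and has no influence on the run.

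Several tools are borrowed. Iterate averaging is classical in stochastic approximation [11], and bias expansion with extrapolation is used for stochastic gradient descent in [12]. We use Poisson equations as in [13], and solve them by Nummelin's minorization technique [14]. Our Lyapunov functions are in the spirit of noise-free drift analyses such as [15]. In the noise-free case, [16] also compares an ES with its dynamics on a limiting model.

**Overview of the paper.** Section 2 determines the uniform slope. Section 3 proves the main result, which gives the following rates.

| Objective | $\zeta$ | Average | Distance to $x^*$ |
|---|---|---|---|
| Strongly convex, Lipschitz Hessian | $2$ | plain | $m^{-1/3}$ |
| Strongly convex, smoothness $\beta>2$ | $2/(\beta-2)$ | weighted | $m^{-(\beta-1)/(2\beta)}$ |
| Growth $p$, expansion to order $p+s$ | $p/s$ | weighted | $m^{-(1+s)/(2(p+s))}$ |
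| $\lVert x-x^*\rVert^p$ | any | plain | $m^{-(\zeta+p)/(2p(1+\zeta))}$ |

Section 4 shows that the first three rates are minimax optimal, and that the last is optimal given its uniform slope. To our knowledge, no ES was previously proved to attain the first two, and the third is new for $p\neq2$ even among unrestricted algorithms.

## 2 Theoretical analysis: polynomial rules have an explicit uniform slope

Section 2.1 introduces the functions and the algorithms. Section 2.2 shows that both algorithms follow the scale at which fitness differences are comparable to the averaged noise.

### 2.1 Preliminary: functions, algorithms and rescaling

Fix $p\ge1$ and $A\ge1$. Let $\mathcal G$ be the set of functions $g$ with $g(0)=0$, differentiable away from $0$, such that for $x\ne0$

$$A^{-1}\|x\|^p\le g(x)\le A\|x\|^p,\qquad A^{-1}\|x\|^{p-1}\le\|\nabla g(x)\|\le A\|x\|^{p-1},\tag{1}$$

$$|g(x+v)-g(x)-\nabla g(x)\cdot v|\le A\|x\|^{p-2}\|v\|^2\quad\text{if }\|v\|\le\|x\|/2.\tag{2}$$

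Convexity is not required.

Let $s>0$ and $q\in\{0,\lceil s\rceil-1\}$. The class $\mathcal F_{s,q}$ consists of the functions $f(x)=f(x^*)+g(x-x^*)$ with $\|x^*\|\le1$, $g\in\mathcal G$ and

$$\Big|g(x)-\sum_{j=0}^q h_j(x)\Big|\le A\|x\|^{p+s}\quad\text{for }\|x\|\le1.\tag{3}$$

Here $h_j$ is positively homogeneous of degree $p+j$, $|h_j(x)|\le A\|x\|^{p+j}$, and $h_0$ is even and belongs to $\mathcal G$. Since $q<s$, Eq. 3 holds for all $x$ with a larger constant.

For $A$ large enough, $\|x-x^*\|^p$ belongs to all these classes. By Taylor's formula, a strongly convex function with Lipschitz gradient and Hölder smoothness $\beta>2$ near $x^*$ is covered by $p=2$, $s=\beta-2$ and $q=\lceil s\rceil-1$.

Both algorithms start from arbitrary $x_1\in\mathbb R^d$ and $\sigma_1>0$, and use
$$r_n=\lceil Kn^\zeta\rceil,\qquad K,\zeta>0.$$
A *mutation* is a pair $(\xi,D)$ with $\xi=e^{\tau\mathcal N}$ and $D=\xi Z$, where $Z$ is an independent standard Gaussian vector. All mutations are independent.

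> **Algorithm 1.** The $(1+1)$-ES with the one-fifth rule. The classical version is $\tau=0$.
>
> Parameters: $a>1$, $\tau\ge0$. At iteration $n$:
> 1. Draw a mutation $(\xi_1,D_1)$. Set $y_1=x_n+\sigma_nD_1$ and $y_2=x_n$.
> 2. Average $r_n$ fresh evaluations of each point.
> 3. If $y_1$ has the lower average, set $(x_{n+1},\sigma_{n+1})=(y_1,a^4\xi_1\sigma_n)$. Otherwise set it to $(x_n,\sigma_n/a)$.

> **Algorithm 2.** The self-adaptive $(\mu/\mu,\lambda)$-ES. For $\tau=1/\sqrt d$, this is Algorithm 3 of [1] with arithmetic recombination.
>
> Parameters: $\lambda>\mu\ge1$, $\tau>0$. At iteration $n$:
> 1. Draw $\lambda$ mutations $(\xi_j,D_j)$. Set $y_j=x_n+\sigma_nD_j$.
> 2. Average $r_n$ evaluations of each point, and select the $\mu$ lowest averages.
> 3. Let $(x_{n+1},\sigma_{n+1})$ be the mean of the selected pairs $(y_j,\sigma_n\xi_j)$.

For Alg. 1 we put $\lambda=2$, $D_2=0$ and $\xi_2=1$. For Alg. 2, *large population* means $\mu\ge\mu_0$ and $\lambda\ge\lambda_0(\mu)$. These thresholds depend on $d,p,A,\tau$ and on the exponents $t,\gamma,s$ of the statement concerned. The number of evaluations after $n$ iterations is $e_n=\lambda\sum_{k\le n}r_k\asymp n^{1+\zeta}$.

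By invariance, we take $x^*=0$ and $f=g$ in the proofs of Sections 2 and 3. Write $z=(x,\sigma)$ for the state. Let $P_g$ be the Markov kernel of one iteration in which the points are ranked by $g(y_j)+\mathcal N_j$. Put
$$\ell_n=r_n^{-1/(2p)},\qquad g_\ell(x)=\ell^{-p}g(\ell x).$$
Then $g_\ell\in\mathcal G$. The averaged noise has standard deviation $\ell_n^p$, so, given the past,

$$z_{n+1}/\ell_n\sim P_{g_{\ell_n}}(z_n/\ell_n,\cdot).\tag{4}$$

A prime denotes a value after one iteration, and $\Gamma=\sigma'/\sigma$. Define
$$W_{t,\gamma}(z)=(1+\|x\|+\sigma)^{t+\gamma}\sigma^{-\gamma},\qquad H=1+\max_j(\|D_j\|+\xi_j+\xi_j^{-1}).$$
Whatever the ranking, and with constants independent of $\lambda$,

$$\Gamma^{\pm1}\le CH,\qquad W_{t,\gamma}(z')\le CH^{t+2\gamma}W_{t,\gamma}(z),\qquad \mathbb EH^k\le C_k\lambda.\tag{5}$$

For Alg. 1, fix $\gamma_0\in(0,1)$ such that $a^{-4\gamma}e^{\gamma^2\tau^2/2}+a^\gamma<2$ for $0<\gamma\le\gamma_0$. This is possible because the derivative at $\gamma=0$ is $-3\log a$. For Alg. 2, put $\gamma_0=1/2$.

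### 2.2 Convergence with a polynomial number of resamplings

**Theorem 1.** *Let $f(x)=f(x^*)+g(x-x^*)$ with $g\in\mathcal G$, and let $t\ge1$. Run Alg. 1, or Alg. 2 with a large population. Let $\Delta_n$ be the largest distance to $x^*$ of a point evaluated at iteration $n$, and put*
$$\alpha_\zeta=\frac{\zeta}{2p(1+\zeta)}.$$
*Then $\mathbb E\Delta_n^t\le C\ell_n^t$, and $\log\Delta_n/\log e_n\to-\alpha_\zeta$ in probability. Almost surely,*
$$-\alpha_\zeta\le\limsup_n\frac{\log\Delta_n}{\log e_n}\le-\alpha_\zeta+\frac1t.$$

**Remarks.** (i) For Alg. 1 every $t$ is allowed, so its uniform slope is exactly $-\alpha_\zeta$.

(ii) Since $\alpha_\zeta<1/(2p)$, the evaluated points of these algorithms do not attain the slope conjectured in [1], for any $\zeta$.

The proof rests on a drift inequality that is uniform over $\mathcal G$. Put $R(x)=(1+g(x))^{1/p}$. By Eq. 1, $R\asymp1+\|x\|$ and $R$ is Lipschitz, uniformly in $g$.

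**Lemma 1.** *Let $t\ge1$ and $0<\gamma\le\gamma_0$. For Alg. 1, and for Alg. 2 with a large population, there are $c_0\ge0$, $c_1,c_2>0$, $\kappa<1$ and $C$ such that, for all $g\in\mathcal G$,*
$$V_g=c_0R^t+c_1R^{t+\gamma}\sigma^{-\gamma}+c_2\sigma^t\quad\text{satisfies}\quad P_gV_g\le\kappa V_g+C.$$

**Proof of the lemma.** We write $V=V_g$, and note that $V\asymp W_{t,\gamma}$.

**Step 1: small step-sizes increase.** We show that there are $\kappa_1<1$ and $\delta_1>0$ such that, for all $g\in\mathcal G$,

$$\mathbb E\Gamma^{-\gamma}\le\kappa_1\quad\text{whenever }\sigma\le\delta_1R.\tag{6}$$

Consider a sequence of triples $(g,x,\sigma)$ with $\sigma/R\to0$. Along a subsequence, either $\sigma/\|x\|\to0$ or $(x,\sigma)\to0$. Put $v=\sigma\nabla g(x)$ in the first case and $v=0$ in the second. For fixed mutations, Eqs. 1 and 2 give
$$g(y_j)-g(x)=v\cdot D_j+o(1+\|v\|).$$
Let $F_j=v\cdot D_j+\mathcal N_j$. Given the $\xi_j$, the differences between the $F_j$ are Gaussian with variance at least $2+\|v\|^2\min_j\xi_j^2$. Hence the true ranking agrees with the ranking by the $F_j$ with probability tending to one. By Eq. 5, it suffices to bound $\mathbb E\Gamma^{-\gamma}$ by a constant below one for the latter ranking, uniformly in $v$.

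In Alg. 1, success has probability $1/2$ given $\xi_1$. Thus
$$\mathbb E\Gamma^{-\gamma}=\tfrac12\big(a^{-4\gamma}e^{\gamma^2\tau^2/2}+a^\gamma\big)<1.$$

In Alg. 2, condition on the selected set and on the $(\mu+1)$-th smallest value $w$ of the $F_j$. The selected offspring are then independent, each conditioned on $F_j<w$. If $w\le0$, then
$$\mathbb P(F_j<w\mid\xi_j)=\Phi\Big(w\big/\sqrt{1+\xi_j^2\|v\|^2}\Big)$$
is nondecreasing in $\xi_j$, so this conditioning stochastically increases $\xi_j$. Let $\bar\xi$ be the mean of $\mu$ unconditioned copies of $\xi$. Applying the Cauchy–Schwarz inequality on $\{w>0\}$, we get
$$\mathbb E\Gamma^{-\gamma}\le\mathbb E\bar\xi^{-\gamma}+\big(C\lambda\,\mathbb P(\mathrm{Bin}(\lambda,\tfrac12)\le\mu)\big)^{1/2}.$$
The first term tends to $e^{-\gamma\tau^2/2}<1$ as $\mu\to\infty$, by the law of large numbers. Jensen's inequality supplies the uniform integrability. For fixed $\mu$, the second term tends to zero as $\lambda\to\infty$. This proves Eq. 6.

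**Step 2: reduction.** The coefficients $c_i$ are chosen in Steps 3 and 4. If the lemma fails for them, there are pairs $(g,z)$, indexed by $i$, with $\mathbb EV'>(1-1/i)V+i$. Eq. 5 then forces $V\to\infty$. It therefore suffices to show that every sequence with $V\to\infty$ has a subsequence on which

$$\limsup\mathbb EV'/V<1.\tag{7}$$

By Eq. 5, events of vanishing probability can be ignored.

Put $u=\sigma/R$. If $u\to0$, then for fixed mutations $R'/R\to1$ and $V'/V-\Gamma^{-\gamma}\to0$. Dominated convergence and Eq. 6 give Eq. 7. We may thus assume that $u$ is bounded below, which implies $\sigma\to\infty$.

**Step 3: Algorithm 1.** Take $V=R^t(1+\varepsilon u^{-\gamma}+\varepsilon u^t)$, and let $N=|\mathcal N_1-\mathcal N_2|$. A success implies $g(y_1)\le g(x)+N$, and hence $R(y_1)\le R+N^{1/p}$. Replacing $R'$ by $\min(R,R')$ therefore changes $\mathbb EV'$ by $O(\sigma^{t-1})=o(V)$. Consequently,
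$$\mathbb EV'-V\le R^t(\varepsilon\Lambda-\theta)+o(V),$$
where
$$\theta=1-\mathbb E\min(1,R'/R)^t\ge0,\qquad\Lambda=u^{-\gamma}(\mathbb E\Gamma^{-\gamma}-1)+u^t(\mathbb E\Gamma^t-1).$$

A success also implies $\|D_1\|\le C(1+N^{1/p})/u$. So $\mathbb E\Gamma^t\to a^{-t}$ uniformly as $u\to\infty$. With Eq. 6, this gives $c,\delta>0$, independent of $\varepsilon$, such that
$$\Lambda\le-c(u^{-\gamma}+u^t)\quad\text{for }u\notin[\delta,1/\delta].$$
Eq. 7 follows in this range, for any $\varepsilon>0$.

For $u\in[\delta,1/\delta]$, we have $\Lambda\le C_\delta$ and $R\to\infty$. With probability bounded below, $\|y_1\|\le R/(4A^{1/p})$. In that case $R(y_1)\le R/2$, and $y_1$ is accepted with probability at least $1/2$. Thus $\theta\ge c_\delta>0$, and the choice $\varepsilon=c_\delta/(2C_\delta)$ gives Eq. 7.

**Step 4: Algorithm 2.** Take $V=R^{t+\gamma}\sigma^{-\gamma}+\varepsilon\sigma^t$, with $\varepsilon\le1$. Let $\mathcal L_\rho$ be the law of $\xi$ given $\|D\|=\rho$. Under $\mathcal L_0$, $\log\xi$ is Gaussian with mean $-d\tau^2$ and variance $\tau^2$. The density of $\mathcal L_\rho$ with respect to $\mathcal L_0$ is proportional to $e^{-\rho^2/(2\xi^2)}$. Hence $\mathcal L_\rho$ is stochastically increasing in $\rho$ and escapes to infinity as $\rho\to\infty$.

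On $\{\xi>1+\rho\}$ the factor $e^{-\rho^2/(2\xi^2)}$ lies in $[e^{-1/2},1]$. Therefore
$$\mathbb E_{\mathcal L_\rho}\xi^t\le(1+\rho)^t+e^{1/2}\,\mathbb E_{\mathcal L_0}[\xi^t\mid\xi>1+\rho]\le C(1+\rho)^t.$$
The last inequality holds because the overshoot of a Gaussian variable above a level decreases stochastically with the level.

Let $M_k(\rho)$ be the moment of order $k$ of the mean of $\mu$ independent variables with law $\mathcal L_\rho$. The mean of $\mathcal L_0$ is $e^{\tau^2(1/2-d)}<1$, so $M_t(0)<1$ for all large $\mu$. Fix such a $\mu$. By continuity at $0$ and the preceding facts, for some $\kappa_2<1$,
$$M_t(\rho)\le\kappa_2+C_1\rho^t,\qquad M_{-\gamma}(\rho)\downarrow0\quad(\rho\to\infty).$$

Given all the $D_j$ and $\mathcal N_j$, the selection is determined, and the $\xi_j$ are independent with laws $\mathcal L_{\|D_j\|}$. Let $\rho_-$ and $\rho_+$ be the smallest and largest selected $\|D_j\|$. Then

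$$\mathbb E[V'\mid D,\mathcal N]\le(R')^{t+\gamma}\sigma^{-\gamma}M_{-\gamma}(\rho_-)+\varepsilon\kappa_2\sigma^t+\varepsilon C_1(\sigma\rho_+)^t.\tag{8}$$

We define *good* offspring in two cases, using constants $L\ge1$, $\delta=\delta(L)$ and $\eta\le1$. Below, $C_2$ depends only on $A$ and $p$.

*Case $u\le\delta$.* Put $v=\sigma\nabla g(x)$, so that $\|v\|\to\infty$. By Eqs. 1 and 2, we can choose $\delta$ so small that eventually
$$|g(x+\sigma D)-g(x)-v\cdot D|\le L\|v\|/4\quad\text{for }\|D\|\le3L.$$
Call an offspring good if $\|D_j\|\le3L$ and $v\cdot D_j\le-2L\|v\|$. Suppose that at least $\mu$ offspring are good. Outside an event of vanishing probability, all $|\mathcal N_j|<L\|v\|/4$, so every selected point has $g(y_j)<g(x)-5L\|v\|/4$. It follows that
$$\rho_-\ge L,\qquad R'\le C_2R,\qquad\sigma\rho_+\le C_2R.$$
Fix $L$ with $C_2^{t+\gamma}M_{-\gamma}(L)\le\kappa_2$.

*Case $u>\delta$.* Call an offspring good if $\|y_j\|\le\eta\sigma$. If at least $\mu$ are good, then, outside an event of vanishing probability, every selected point has $g(y_j)\le2A(\eta\sigma)^p$. It follows that
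$$R'\le C_2\eta\sigma,\qquad\sigma\rho_+\le C_2(R+\eta\sigma).$$

In both cases, the right side of Eq. 8 is at most
$$\kappa_2V+C_3(\varepsilon R^t+\eta\sigma^t)\le\big(\kappa_2+C_3\varepsilon^{t/(t+\gamma)}+C_3\eta/\varepsilon\big)V,$$
where we used $V/R^t=u^{-\gamma}+\varepsilon u^t\ge\varepsilon^{\gamma/(t+\gamma)}$. The constant $C_3$ is independent of $\varepsilon,\eta,\lambda$. Choose $\varepsilon$, and then $\eta$, so that the factor is at most $(1+\kappa_2)/2$.

Each offspring is good with probability at least some $c>0$ independent of $\lambda$. In the second case this uses $\|x\|/\sigma\le C/\delta$. By Eq. 5, the event that fewer than $\mu$ are good contributes at most
$$\big(C\lambda\,\mathbb P(\mathrm{Bin}(\lambda,c)<\mu)\big)^{1/2}$$
to $\mathbb EV'/V$. This tends to zero as $\lambda\to\infty$, which proves Eq. 7. □

**Proof of the theorem.** Let $V_n=V_{g_{\ell_n}}(z_n/\ell_n)$. Changing the scale from $\ell_n$ to $\ell_{n+1}$ multiplies $\sigma$ by $\ell_n/\ell_{n+1}$, and $R$ by at most that factor. Eq. 4 and Lemma 1 give
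$$\mathbb EV_{n+1}\le(\ell_n/\ell_{n+1})^t(\kappa\,\mathbb EV_n+C).$$
Since $\ell_n/\ell_{n+1}\to1$, we obtain

$$\sup_n\mathbb EW_{t,\gamma}(z_n/\ell_n)\le C.\tag{9}$$

As $\Delta_n\le\|x_n\|+\sigma_nH$, this gives $\mathbb E(\Delta_n/\ell_n)^t\le C$. The step $D_1$ has a bounded density and $\gamma<1$, so $\mathbb E[\Delta_n^{-\gamma}\mid z_n]\le C\sigma_n^{-\gamma}$. Hence also $\mathbb E(\Delta_n/\ell_n)^{-\gamma}\le C$.

Since $\ell_n\asymp e_n^{-\alpha_\zeta}$, convergence in probability follows. An almost surely convergent subsequence gives the lower bound on the upper limit. Finally, by Markov's inequality and the Borel–Cantelli lemma, for each $\epsilon>0$ we eventually have $\Delta_n\le\ell_nn^{1/t+\epsilon}$. This gives the upper bound. □

## 3 Averaging the parents: polynomial rules reach the optimal slope

Section 3.1 proves the main theorem. Section 3.2 extends it to other noise laws and to pure comparisons.

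### 3.1 Gaussian noise

Let $I_n=\{k:n/2<k\le n\}$. The recommendation $\hat x_n$ is the intercept in the least-squares regression of the parents $x_k$, $k\in I_n$, on
$$1,\ \ell_k^2,\ \ell_k^3,\ \dots,\ \ell_k^{q+1}.$$
For $q=0$, this is the plain average of these parents.

**Theorem 2.** *Run Alg. 1, or Alg. 2 with a large population. If $q\ge1$, assume $\tau>0$. For all $K,\zeta>0$ there are $C$ and $n_0$ such that, for $n\ge n_0$,*

$$\sup_{f\in\mathcal F_{s,q}}\big(\mathbb E\|\hat x_n-x^*\|^2\big)^{1/2}\le C\ell_n\big(n^{-1/2}+\ell_n^s\big)\asymp e_n^{-\hat\alpha_\zeta},\qquad\hat\alpha_\zeta=\frac{\zeta+\min(p,s\zeta)}{2p(1+\zeta)}.$$

**Remarks.** (i) The proof in [1] uses enough resamplings to exclude misrankings. With polynomial rules misrankings persist, and they make the rescaled state forget its past within a few iterations. Averaging then gains a factor $\sqrt n$. Symmetry removes the leading bias, and the regression removes the next $q$ terms.

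(ii) There is no conflict with [8], because $\hat x_n$ is not the point around which the ES samples.

(iii) Alg. 1 needs no knowledge of $A$, of the noise level or of the budget. The theorem holds for every $a>1$ and every initial state.

**Proof of the theorem.** Fix $\gamma=\gamma_0/2$. For a function $\phi$ of the state, write $\phi=\tilde O(\eta)$ if $|\phi|\le C\eta W_{t,\gamma}$ for some $t$ depending only on $p$ and $s$. All constants are uniform over $\mathcal F_{s,q}$. Only finitely many values of $t$ occur, so one population threshold suffices for all uses of Lemma 1.

**Step 1: expansion of the kernel.** For a permutation $\pi$, let $\Pi_\pi(v_1,\dots,v_\lambda)$ be the probability that the numbers $v_j+\mathcal N_j$ are ranked according to $\pi$. This is a Gaussian convolution of an indicator, so all its derivatives are bounded. Let $z'_\pi$ be the new state under that ranking, and write $g(y)=(g(y_1),\dots,g(y_\lambda))$. Then
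$$P_g\phi(z)=\mathbb E\sum_\pi\Pi_\pi(g(y))\,\phi(z'_\pi).$$

By Eq. 3, $g_\ell(y)=\sum_{i\le q}\ell^ih_i(y)+O(\ell^s\|y\|^{p+s})$ for $\ell\le1$. Let $a_{j,\pi}(y)$ be the $j$-th Taylor coefficient at $\ell=0$ of $\Pi_\pi(\sum_i\ell^ih_i(y))$, and define
$$P_j\phi(z)=\mathbb E\sum_\pi a_{j,\pi}(y)\,\phi(z'_\pi).$$
Then $P:=P_0=P_{h_0}$. Since $\sum_\pi\Pi_\pi=1$, we have $P_j1=0$ for $j\ge1$.

Each $a_{j,\pi}$ is a finite sum of derivatives of $\Pi_\pi$ at $h_0(y)$, multiplied by monomials in the $h_i(y_k)$. It therefore grows polynomially in $\|y\|$. By homogeneity, so does $(a_{j,\pi}(cy)-a_{j,\pi}(y))/(c-1)$, uniformly in $c\in(1,2]$. The Taylor remainder after order $q$ vanishes if $q=0$. Otherwise it is at most $\ell^{q+1}\le\ell^s$ times a polynomial in $\|y\|$.

Write $\phi^c(z)=\phi(cz)$. Multiplying $z$ by $c$ multiplies both $y$ and $z'_\pi$ by $c$. So, by Eq. 5, every $\phi=\tilde O(1)$ satisfies $P_j\phi=\tilde O(1)$ and

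$$P_{g_\ell}\phi=\sum_{j=0}^q\ell^jP_j\phi+\tilde O(\ell^s),\qquad(P_j\phi)^c=P_j(\phi^c)+\tilde O(c-1).\tag{10}$$

**Step 2: the Poisson equation.** We first establish a minorization
$$P(z,\cdot)\ge\delta(z)\nu_z,$$
where $\delta$ is positive, continuous and even in $x$. Let $B$ be the unit ball.

- In Alg. 1, an offspring in $B$ is accepted with probability at least $\Phi(-A)$. Take $\nu_z$ uniform on $B\times\{a^4\sigma\}$ if $\tau=0$. If $\tau>0$, the pair $(y_1,a^4\xi_1\sigma)$ has a positive continuous density, and we take $\nu_z$ uniform on $B\times[1,2]$.
- In Alg. 2, the pairs $(y_j,\sigma\xi_j)$ have a positive continuous joint density. When they all lie in $B\times[1,2]$, the first $\mu$ are selected with probability bounded below. Take for $\nu_z$ the law of the mean of $\mu$ independent uniform points of $B\times[1,2]$.

Neither $\delta$ nor $\nu_z$ depends on $h_0$. Each $\nu_z$ is invariant under $x\mapsto-x$. When $\tau>0$, $\nu_z=\nu$ is independent of $z$.

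Let $Q(z,\cdot)=P(z,\cdot)-\delta(z)\nu_z$. By Lemma 1, $PV\le\kappa'V+C1_S$ for some $\kappa'<1$ and a compact set $S$. With $L=C/\min_S\delta$, we get
$$Q(V+L)\le V+L-(1-\kappa')V.$$
Iterating gives $\sum_kQ^kV\le(V+L)/(1-\kappa')$. Thus $G=\sum_kQ^k$ maps $\tilde O(\eta)$ to $\tilde O(\eta)$, and is a two-sided inverse of $I-Q$ on such functions.

Call $\phi$ *odd* if $\phi(-x,\sigma)=-\phi(x,\sigma)$. Since $h_0$ is even and the mutations are symmetric, $Q$ preserves oddness. For $\phi,v=\tilde O(1)$ we obtain three facts.

(a) If $\phi$ is odd, then $\psi=G\phi$ is odd and $\nu_z(\psi)=0$. Hence $(I-P)\psi=\phi$.

(b) If $\tau>0$, put $b=\nu(G\phi)/\nu(G1)=O(1)$ and $\psi=G(\phi-b)$. Then $\nu(\psi)=0$, so $(I-P)\psi=\phi-b$.

(c) Suppose $(I-P)v=\tilde O(\eta)$, and either $v$ is odd or $\tau>0$. Then $v$ is a constant plus $\tilde O(\eta)$. Indeed, $G(I-P)v$ equals $v$ in the first case and $v-\nu(v)$ in the second.

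**Step 3: expansion of the bias.** We work coordinatewise. By (a), there is an odd $\psi_0=\tilde O(1)$ with $(I-P)\psi_0=x$. By (b), for $1\le j\le q$ we can successively find $\psi_j=\tilde O(1)$ and constant vectors $b_j$ such that
$$(I-P)\psi_j=\sum_{i=1}^jP_i\psi_{j-i}-b_j.$$
Put $\Psi_\ell=\sum_{j\le q}\ell^j\psi_j$. Collecting powers of $\ell$ in Eq. 10 gives

$$(I-P_{g_\ell})\Psi_\ell=x-\sum_{j=1}^qb_j\ell^j+\tilde O(\ell^s).\tag{11}$$

**Step 4: change of scale.** For $c\in[1,2]$, put $v_j=\psi_j^c-\psi_j$. Evaluate the equation defining $\psi_j$ at $cz$ and at $z$, and subtract. The second part of Eq. 10 gives
$$(I-P)v_j=\sum_{i=1}^jP_iv_{j-i}+\tilde O(c-1).$$
The function $v_0$ is odd, and $P_i$ annihilates constants for $i\ge1$. Induction and (c) therefore give

$$\psi_j^c-\psi_j=\text{constant}+\tilde O(c-1),\tag{12}$$

where the constant may depend on $c$.

**Step 5: the weights.** Let $\varphi(v)=(1,v^2,\dots,v^{q+1})^\top$ and $\varphi_k=\varphi(\ell_k/\ell_n)$. Then $\hat x_n=\sum_{k\in I_n}w_kx_k$, where $w_k$ is the first coordinate of
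$$\frac1nJ_n^{-1}\varphi_k,\qquad J_n=\frac1n\sum_{k\in I_n}\varphi_k\varphi_k^\top.$$
The ratio $\ell_k/\ell_n$ is monotone in $k$ and equals $(k/n)^{-\zeta/(2p)}+o(1)$, uniformly on $I_n$. So $J_n$ converges to the Gram matrix of linearly independent functions on $[1/2,1]$. For large $n$ it follows that

$$\sum_kw_k=1,\qquad\sum_kw_k\ell_k^{j+1}=0\ \ (1\le j\le q),\qquad\max_k|w_k|+\sum_k|w_k-w_{k-1}|\le\frac Cn.\tag{13}$$

The first identity makes $\hat x_n$ translation equivariant, which justifies taking $x^*=0$.

**Step 6: summation.** Fix a large $n$ and put $z^\circ=(0,\ell_n)$. For $k\in I_n$ define
$$U_k(z)=\ell_k\big(\Psi_{\ell_k}(z/\ell_k)-\Psi_{\ell_k}(z^\circ/\ell_k)\big).$$
Let $\omega_k=W_{t,\gamma}(z_k/\ell_k)$, where $t$ is the largest exponent used above. Since $W_{t,\gamma}^2=W_{2t,\gamma_0}$, Eq. 9 gives $\mathbb E\omega_k^2\le C$.

All the scales involved are comparable to $\ell_n$. Apply Eq. 12 with $c=\ell_{k-1}/\ell_k$. Its constant cancels in the definition of $U_k$, and we obtain

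$$|U_k(z_k)|+|U_k(z_{k+1})|\le C\ell_n(\omega_k+\omega_{k+1}),\qquad|U_k(z_k)-U_{k-1}(z_k)|\le C(\ell_{k-1}-\ell_k)\,\omega_k.\tag{14}$$

Define the martingale differences
$$X_k=U_k(z_{k+1})-\mathbb E[U_k(z_{k+1})\mid z_1,\dots,z_k].$$
Eqs. 4 and 11 give
$$x_k=\sum_{j=1}^qb_j\ell_k^{j+1}+X_k+\big(U_k(z_k)-U_k(z_{k+1})\big)+O(\ell_n^{1+s}\omega_k).$$
Multiply by $w_k$ and sum over $I_n$. We bound the four terms in $L^2$.

- The first vanishes by Eq. 13.
- The $X_k$ are orthogonal and have norm $O(\ell_n)$, so the second is $O(\ell_n/\sqrt n)$.
- After summation by parts, the third consists of two boundary terms and $\sum_k(w_kU_k-w_{k-1}U_{k-1})(z_k)$. It is $O(\ell_n/n)$ by Eqs. 13 and 14.
- The fourth is $O(\ell_n^{1+s})$.

This proves the inequality. The exponent $\hat\alpha_\zeta$ follows from $\ell_n\asymp n^{-\zeta/(2p)}$ and $e_n\asymp n^{1+\zeta}$. □

With a budget of $m$ evaluations, we use the last completed iteration, for which $e_n\asymp m$. Balancing the two error terms gives the rates announced in the introduction.

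**Corollary 1: optimal log-log convergence.** *Under the assumptions of Theorem 2, the choice $\zeta=p/s$ gives*
$$\sup_{f\in\mathcal F_{s,q}}\mathbb E\|\hat x-x^*\|^2\le Cm^{-(1+s)/(p+s)}.$$
*On strongly convex functions with Lipschitz gradient and smoothness $\beta>2$, the expected simple regret is $O(m^{-(\beta-1)/\beta})$.*

For $\beta=3$ we have $q=0$ and $\zeta=2$. Thus the quadratic rule preferred in [1] is the one that makes the classical one-fifth strategy, with a plain average, minimax optimal on functions with a Lipschitz Hessian.

### 3.2 Extension: non-Gaussian noise and pure comparisons

The noise enters the dynamics only through the ranking probabilities. This lets us answer both questions of [6] recalled in the introduction. Ties are broken by a fixed rule.

**Corollary 2: other oracles.** *Theorems 1 and 2 remain valid in each of the following cases.*

1. *The additive noise is i.i.d. with mean zero, variance one and a finite third absolute moment, and $s\le p$.*
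2. *The additive noise is i.i.d. with mean zero, variance one, a density and moments of all orders. Moreover $p$ is an integer and $q=\lceil s\rceil-1$, with $s$ arbitrary.*
3. *The noise is Gaussian, $s\le p$, and Alg. 1 decides success by a majority vote among $r_n$ independent comparisons of single evaluations.*

**Proof of Corollary 2.** Suppose that the ranking probabilities at scale $\ell=r^{-1/(2p)}$ are uniformly within $O(r^{-1/2})=O(\ell^p)$ of the Gaussian ones. By Eq. 5, the drift inequality changes by $O(\ell^p)V$. Thus Eq. 9 and Theorem 1 persist. If $s\le p$, the same error is absorbed in the remainder of Eq. 10, and Theorem 2 persists too.

*Case 1.* When all averaged noises but one are fixed, a given ranking restricts the last one to an interval. Replace their laws one at a time by Gaussian laws. The Berry–Esseen theorem bounds each resulting error by $O(r^{-1/2})$.

*Case 2.* By Case 1 we may assume $q\ge1$. We use the Edgeworth expansion [17, Ch. XVI]. For every $k$, the distribution function of the standardized sum of $r$ noises is uniformly within $O(r^{-(k+1)/2})$ of that of a signed measure of mass one, with density
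$$\Phi'(v)\Big(1+\sum_{i=1}^kr^{-i/2}T_i(v)\Big),$$
where the $T_i$ are polynomials. Take $p(k+1)\ge s$ and make the same replacements with this measure.

Since $r^{-1/2}=\ell^p$, the ranking probabilities equal, up to $O(\ell^s)$, polynomials in $\ell$. Their coefficients are smooth functions of the fitness values with bounded derivatives. These polynomials sum to one over $\pi$, and equal $\Pi_\pi$ at $\ell=0$. Step 1 therefore yields Eq. 10 with the same $P$ and modified $P_1,\dots,P_q$. The other steps are unchanged.

*Case 3.* Let $v=f(x)-f(y_1)$. Each comparison favours $y_1$ with probability $\Phi(v/\sqrt2)$. For $|v|\le1$, the Berry–Esseen theorem gives the success probability
$$\Phi\big(v\sqrt{r/\pi}\,\chi(v)\big)+O(r^{-1/2}),$$
where $\chi$ is positive, continuous and equal to $1+O(v^2)$. Replacing $\chi$ by one costs at most $C\sqrt r|v|^3e^{-crv^2}=O(1/r)$. By monotonicity in $v$, the approximation by $\Phi(v\sqrt{r/\pi})$ extends to $|v|>1$. This is the Gaussian success probability for the objective $\sqrt{2/\pi}\,f$, so the first paragraph applies with a larger $A$. □

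## 4 Lower bounds: the slopes cannot be improved

In this section the noise is Gaussian and the algorithm is arbitrary. It sees the noisy values and may sample anywhere.

**Theorem 3.** *Let $p\ge1$.*

*(i) Let $s>0$, and let $A$ be large enough in terms of $d,p,s$. Every recommendation $\tilde x_m$ based on $m$ evaluations satisfies*
$$\sup_{f\in\mathcal F_{s,q}}\mathbb E\|\tilde x_m-x^*\|^2\ge c\,m^{-(1+s)/(p+s)}.$$

*(ii) Let $0<\alpha\le\hat\alpha$. Suppose that on every function $\|x-x^*\|^p$ with $\|x^*\|\le1$, the evaluated points satisfy $\|y_m-x^*\|=O(m^{-\alpha})$ almost surely, and $m^{\hat\alpha}\|\tilde x_m-x^*\|\to0$ in probability. Then*
$$\hat\alpha+(p-1)\alpha\le\tfrac12.$$

**Remark.** Both parts use the standard two-point method. For $p=2$, part (i) is the rate of [3], and the argument for (ii) is related to Shamir's lower bound on cumulative regret [18].

**Proof of the theorem.** The Kullback–Leibler divergence between runs on $f_0$ and $f_1$ is $\frac12\mathbb E_{f_0}\sum_i(f_0-f_1)^2(y_i)$. Fix a unit vector $e$.

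**Part (i).** Let $\chi$ be smooth, with values in $[0,1]$, equal to one on the unit ball and zero outside the ball of radius two. For small $h$, put
$$\Delta=h^{1+s},\qquad T(x)=x-\Delta\chi(x/h)e,\qquad f_0(x)=\|x\|^p,\qquad f_1(x)=\|T(x)\|^p.$$
We have $T(\Delta e)=0$ and $\|\nabla T-I\|\le Ch^s\le1/2$. Also, $\nabla^2T$ is supported on $h\le\|x\|\le2h$, where it is $O(h^{s-1})$. Hence $f_1$ satisfies Eqs. 1 and 2 around its minimizer $\Delta e$.

The difference $f_1(x)-\|x-\Delta e\|^p$ vanishes for $\|x\|\le h$. Elsewhere its absolute value is at most $C\Delta\|x\|^{p-1}\le C\|x-\Delta e\|^{p+s}$. So $f_0,f_1\in\mathcal F_{s,q}$, with $h_0=\|\cdot\|^p$ and all other $h_j$ zero.

Finally, $\sup|f_1-f_0|\le Ch^{p+s}$. Take $h=c\,m^{-1/(2(p+s))}$ with $c$ small. By Pinsker's inequality, the two runs are within total variation distance $1/2$. On one of the two functions, the error is therefore at least $\Delta/2$ with probability at least $1/4$.

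**Part (ii).** Suppose that the inequality fails. Draw $\theta$ uniformly in the unit ball, and put $\Delta=m^{-\hat\alpha}$ and $\theta'=\theta+\Delta e$. Write $\mathbb P_\theta$ for the law of a run on $\|x-\theta\|^p$. Let $E_\theta$ be the event
$$\|y_i-\theta\|\le Li^{-\alpha}\ \text{ for all }i\le m,\qquad\|\tilde x_m-\theta\|<\Delta/2.$$
For a large fixed $L$ and all large $m$, the average of $\mathbb P_\theta(E_\theta)$ over $\theta$ is at least $3/4$.

Stop the algorithm just before it evaluates a point violating the first condition. Since $\Delta\le i^{-\alpha}$ for $i\le m$, the divergence between the stopped runs under $\theta$ and $\theta'$ is at most
$$C\Delta^2\sum_{i\le m}i^{-2\alpha(p-1)}\longrightarrow0.$$
So the average of $\mathbb P_{\theta'}(E_\theta)$ is eventually at least $1/2$.

On $E_\theta$, however, $\|\tilde x_m-\theta'\|>\Delta/2$. The law of $\theta'$ tends in total variation to that of $\theta$. The hypothesis and dominated convergence then show that this average tends to zero, a contradiction. □

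Part (i) matches Corollary 1. Substituting the exponents of Theorems 1 and 2 shows that part (ii) is also attained.

**Corollary 3: optimal trade-off between the two slopes.** *For every $\zeta\ge p/s$,*
$$\hat\alpha_\zeta+(p-1)\alpha_\zeta=\tfrac12.$$
*On $\|x-x^*\|^p$ every $\zeta>0$ is allowed. As $\zeta$ varies, Alg. 1 with a plain average realizes every uniform slope in $(-1/(2p),0)$, together with the best recommendation slope compatible with it.*

## 5 Conclusion

We have analysed non-adaptive polynomial resampling for two standard step-size rules, both for the evaluated points and for an averaged recommendation.

**Log-log convergence.** Every polynomial rule converges, from every initial state, for the one-fifth strategy and for self-adaptation with a large enough population. The evaluated points have slope $-\zeta/(2p(1+\zeta))$, in the senses stated in Theorem 1. The value $-1/(2p)$ is only the limit as $\zeta\to\infty$.

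**Slope in log-log convergence.** The same run determines the optimum much more precisely than its typical point does. With $\zeta=p/s$, a linear combination of the parents attains the minimax rate, without logarithmic loss. On smooth strongly convex functions, evolution strategies thus match the best gradient-based rates at every order $\beta>2$, with a simple regret slope tending to $-1$.

**Further work.** Our population threshold for self-adaptation is not explicit, and the small populations used in the experiments of [1] are not covered. For the one-fifth rule, removing higher-order bias requires $\tau>0$ in our proof, because the step-size is otherwise confined to a geometric lattice. It also remains to determine the dependence on dimension, to choose $\zeta$ without knowing the smoothness, and to treat covariance matrix adaptation.
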